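# Mutual Information Can Be Far from Supermodularity of Conditioning: Limits on Surrogate Objectives for Distributed Sensor Planning

Claude

*Autonomous unpublished manuscript*

Abstract— **Supermodularity of conditioning bounds the cost of planning in parallel by a sum of pairwise redundancies. Mutual information can violate this condition, and Corah and Michael asked when objectives satisfy it approximately. We prove that mutual information can be far from doing so. Consider any monotone submodular surrogate that is within a factor $D$ of the objective on feasible plans, and whose loss in a parallel step is at most $\gamma$ times the pairwise redundancies given earlier decisions. Supermodularity of conditioning gives $\gamma=1$. For $n$ agents choosing among exponentially many linear measurements over a finite field, the best worst-case $D$ is $\Theta(n/\gamma)$ for all $1\le\gamma\le n$. For linear Gaussian sensors with signal-to-noise ratio $s$, large action sets, and at least $\log_2 s$ agents, $\gamma=1$ can force $D=\Omega(\log s/\log\log s)$. Constant $D$ can force $\gamma=\Omega(\log s)$, and this is optimal. With $N$ actions in total, the product $\gamma D$ can be forced to $\Omega(N^{1/4})$ for mutual information and to $\Omega((N/\log N)^{1/3})$ for matroid rank functions. The last bound strengthens the published bound for coverage surrogates and extends it to this larger class.**

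## I. Introduction

A team of sensing agents obtains half of the optimal value of a monotone submodular objective by planning greedily, one agent at a time [1]. Corah and Michael [2] showed that a fixed number of parallel steps gives nearly the same guarantee when the total redundancy between agents is proportional to the optimum. Their analysis requires *supermodularity of conditioning*: learning about other decisions must never increase the redundancy between two actions.

Coverage objectives have this property, but an example in [2] shows that mutual information need not. The authors conclude that wider use of their results depends on recognizing objectives that have the property exactly or approximately. An exact counterexample leaves room for a general remedy. Every objective might be close to a surrogate that has the property, and agents could then plan with the surrogate.

This work rules out that remedy. Scoring a plan by its best single action always gives a valid surrogate, at the cost of a factor equal to the number of agents. We construct mutual information objectives, with exponentially many actions, for which this trivial surrogate is optimal up to a constant. For Gaussian objectives with exponentially large signal-to-noise ratio, it can be optimal up to a logarithm. The lower bounds also cover surrogates that satisfy only a relaxed pairwise bound. We match them for matroid rank functions and, at constant distortion, for Gaussian sensors.

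Supermodularity of conditioning is also known as second-order supermodularity [3, 4]. Downie et al. [5] use it to certify plans from pairwise evaluations. Corah and Michael [6] extend their analysis to target tracking by replacing redundancies with capacity-based weights. Teo [7] finds experimentally that particular pairwise scores can select the wrong plan. We know of no earlier lower bound on the approximation factor for all surrogates with this property.

The closest result is due to Devanur et al. [8]. They observe that the factor for approximating monotone submodular functions on $N$ elements by *coverage* functions is $O(\sqrt N\log N)$, by [9], and $\Omega(N^{1/3}/\log^2N)$. Their lower bound is a counting argument that compares the matroids of Balcan and Harvey [10] with short sketches of coverage functions [11]. It needs sketches of the surrogate class, and it does not supply a sensing model.

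Our argument uses pairwise independence instead. Dughmi et al. [12] exploit the low rank of pairwise independent vectors over finite fields to obtain lower bounds for stochastic selection. On the other hand, the second moment method [13] shows that pairwise independent samples are about as good as independent ones for coverage. We extend the latter fact to every surrogate considered here. For Gaussian sensors, we replace independent sampling by a chain of increasingly similar measurements.

## II. Background Discussion

### A. Set functions and redundancy

Let $\Omega$ be a finite set of $N$ actions. Every objective and surrogate below is normalized, non-decreasing, and submodular on $2^\Omega$. Commas in arguments denote unions, $g(B|C)=g(B,C)-g(C)$, and $X_{1:i}=\{x_1,\dots,x_i\}$. The *redundancy* of $x$ and $y$ given $C$ is

$$r(x;y|C)=g(x|C)-g(x|C,y).$$

It is symmetric and non-negative, including when $x=y$.

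Supermodularity of conditioning [2] gives, with $\gamma=1$,

$$r(x;y|C')\le\gamma\, r(x;y|C)\qquad\text{for all } x\ne y \text{ and } C\subseteq C'. \tag{1}$$

For $B=\{x_1,\dots,x_u\}$, two applications of the chain rule give

$$\sum_i g(x_i|C)-g(B|C)=\sum_{j<i}r(x_i;x_j|C,X_{1:j-1}).$$

Hence (1) implies the *pairwise bound*

$$\sum_{x\in B}g(x|C)-g(B|C)\le\gamma\sum_{\{x,y\}\subseteq B}r(x;y|C)\qquad\text{for all }B,C\subseteq\Omega, \tag{2}$$

where the sum on the right is over pairs of distinct actions. Allowing $\gamma>1$ is a relaxation in the spirit of the submodularity ratio [14].

### B. Plans and sensing objectives

The actions are partitioned among $n$ agents. A set is *feasible* if it contains at most one action of each agent. In a *mutual information objective*, each action observes a hidden state, the observations are independent given that state, and $f(X)$ is the information that the observations in $X$ carry about it. Such objectives are non-decreasing and submodular [15].

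A *matroid rank function* is a normalized submodular function whose single-element gains are all zero or one.

## III. Problem Statement

For $\gamma,D\ge1$, a *$(\gamma,D)$-surrogate* for $f$ is a function $g$ that satisfies (2) and

$$f(X)/D\le g(X)\le f(X)\qquad\text{for all feasible }X. \tag{3}$$

We call $D$ the *distortion*. No restriction is placed on how $g$ is represented or computed.

Both parameters enter the planning guarantee. Suppose that in step $l$ some agents act in parallel, each maximizing its gain in $g$ given the earlier decisions $C_l$. Let $B_l$ be their choices, $X^d$ the final plan, and $X^\star$ an optimal plan for $f$. Monotonicity, submodularity, and greedy choice give $g(X^\star)\le g(X^d)+\sum_l\sum_{x\in B_l}g(x|C_l)$. By (2) and (3),

$$\frac{f(X^\star)}{D}\le 2f(X^d)+\gamma\sum_l\sum_{\{x,y\}\subseteq B_l}r(x;y|C_l). \tag{4}$$

Under supermodularity of conditioning, $\gamma=1$ and the conditioning in (4) can be dropped. This is the bound of [2, Theorem 2] applied to $g$.

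We ask how small $\gamma$ and $D$ can be. The baseline is

$$g(X)=\max_{x\in X}f(x). \tag{5}$$

This is a weighted coverage function, so it satisfies supermodularity of conditioning [2, Theorem 5]. Subadditivity of $f$ makes it a $(1,n)$-surrogate.

A surrogate remains a surrogate when actions are removed. Lower bounds therefore persist if we add agents whose only action has no value.

## IV. Analysis using Pairwise Independent Plans

We first show that a surrogate cannot give much less value to a plan whose pairs look random than to a fully random set. The following lemma lets us measure redundancy under any conditioning we choose.

*Lemma 1 (Auxiliary conditioning):* If $g$ satisfies (2), then for $B'\subseteq B$ and any $C$,

$$g(B)-g(B')\ge\sum_{x\in B\setminus B'}g(x|C)-\gamma\sum_{\{x,y\}\subseteq B}r(x;y|C). \tag{6}$$

*Proof:* By submodularity, $g(B)-g(B')\ge g(B|C)-g(B'|C)$. Bound the first term below using (2) and the second above by $\sum_{x\in B'}g(x|C)$. ■

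*Theorem 2 (Pairwise independent plans):* Let $x_1,\dots,x_k$, with $k\ge2$, be a random sequence of distinct actions. Suppose that for all $i\ne j$ and $x,y\in\Omega$,

$$\Pr[x_i=x]\ge\frac1{2N},\qquad \Pr[x_i=x,\ x_j=y]\le\frac4{N^2}. \tag{7}$$

Let $y_1,y_2,\dots$ be independent and uniform on $\Omega$. If $g$ satisfies (2), then

$$\mathbb E[g(Y_{1:k})]\le132\,\gamma\,\mathbb E[g(X_{1:k})]. \tag{8}$$

*Proof:* Take the two sequences to be independent, and write

$$G(t)=\mathbb E[g(Y_{1:t})],\qquad \mu_t=G(t+1)-G(t),\qquad H(u)=\mathbb E[g(X_{1:u})].$$

Given $Y_{1:t}$, the actions $y_{t+1}$ and $y_{t+2}$ have the same distribution. Therefore

$$\mathbb E[r(y_{t+1};y_{t+2}|Y_{1:t})]=\mu_t-\mu_{t+1}. \tag{9}$$

In particular, $\mu_t$ is non-negative and non-increasing.

For $2u\le k$, apply Lemma 1 with $B=X_{1:2u}$, $B'=X_{1:u}$, and $C=Y_{1:t}$. There are at most $2u^2$ pairs, so (7) and (9) give

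$$H(2u)-H(u)\ge\frac u2\,\mu_t-8\gamma u^2(\mu_t-\mu_{t+1}).$$

Let $\lambda=\lceil32\gamma\rceil$. Averaging over $\lambda u\le t<2\lambda u$ yields

$$H(2u)-H(u)\ge\frac{G(2\lambda u)-G(\lambda u)}{2\lambda}-\frac{8\gamma}{\lambda}\,u\,(\mu_{\lambda u}-\mu_{2\lambda u}). \tag{10}$$

We sum (10) over $u=1,2,4,\dots,U$, where $U$ is the largest power of two with $2U\le k$. Since $\mu_t$ is non-increasing, $\lambda\mu_\lambda\le G(\lambda)$, and $(\lambda u/2)\mu_{\lambda u}\le G(\lambda u)-G(\lambda u/2)$ for $u\ge2$. Hence

$$\sum_u u(\mu_{\lambda u}-\mu_{2\lambda u})\le\mu_\lambda+\sum_{u\ge2}\frac u2\,\mu_{\lambda u}\le\frac{G(\lambda U)}\lambda.$$

Also $H(1)\ge\mu_0/2\ge G(\lambda)/(2\lambda)$. Combining these bounds,

$$H(2U)\ge\left(\frac1{2\lambda}-\frac{8\gamma}{\lambda^2}\right)G(2\lambda U)\ge\frac{G(2\lambda U)}{4\lambda}.$$

The result follows from $2U\le k\le2\lambda U$ and $\lambda\le33\gamma$. ■

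## V. Linear Sensors over Finite Fields

### A. Sensing a random polynomial

Let $n$ be a prime power and $h\ge2$. The hidden state is a uniformly random polynomial $P$ over $\mathbb F_n$ in $h$ variables, with total degree at most $d$. An action is a location $z\in\mathbb F_n^h$. It belongs to agent $z_1$ and observes $P(z)$.

With logarithms to base $n$, the mutual information $f(X)$ is the rank of the linear functionals $P\mapsto P(z)$ for $z\in X$. As in local decoding of Reed–Muller codes [16], points on a random line are pairwise independent, yet together they reveal little.

*Theorem 3 (Lower bound for polynomial sensing):* If $\binom{d+h}{h}\ge n$, every $(\gamma,D)$-surrogate for $f$ satisfies

$$\gamma D\ge\frac{n}{1056\,(d+1)}. \tag{11}$$

*Proof:* Assume $d\le n/4$, since otherwise (11) is trivial. Draw $v,w\in\mathbb F_n^{h-1}$ independently and uniformly. List the line $\{(i,v+iw):i\in\mathbb F_n\}$ in random order as $x_1,\dots,x_n$.

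Each $x_i$ is uniform on $\Omega$. Each pair is uniform over pairs belonging to different agents, so its probabilities are at most $\frac{n}{n-1}N^{-2}$. Thus (7) holds. The line is feasible, and $P$ restricts to a univariate polynomial of degree at most $d$ on it. Hence $g(X_{1:n})\le f(X_{1:n})\le d+1$.

Now scan $y_1,\dots,y_{\lceil n/4\rceil}$. Keep an action if its agent has no kept action and it increases the rank of the kept set. Before each draw, fewer than $n/4$ actions have been kept, so the first requirement fails with probability at most $1/4$.

The space of polynomials has dimension at least $n$, so some nonzero polynomial of degree at most $d$ vanishes at all kept locations. The rank increases whenever this polynomial is nonzero at the new location. By the Schwartz–Zippel lemma [17], it vanishes on at most a fraction $d/n\le1/4$ of locations.

The kept set is therefore feasible and has expected rank at least $n/8$. By (3) and monotonicity, $\mathbb E[g(Y_{1:n})]\ge n/(8D)$. Theorem 2 now gives (11). ■

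*Corollary 3.1 (Sizes of action sets):* Taking $h=n$ and $d=1$ gives $\gamma D\ge n/2112$. For fixed $h$, taking $d=\lceil hn^{1/h}\rceil$ gives $\gamma D=\Omega(n^{1-1/h})$ with $n^{h-1}$ actions per agent. In particular, $h=2$ gives $\gamma D=\Omega(N^{1/4})$.

### B. A matching surrogate

*Theorem 4 (Surrogates for rank functions):* For every matroid rank function $f$ and every $\gamma\ge1$, there is a $\big(\gamma,\frac{n+\gamma}{1+\gamma}\big)$-surrogate that also satisfies (1).

*Proof:* Let $p=\gamma/(1+\gamma)$ and $g(X)=(1+\gamma)(1-p^{f(X)})$. Then $g(x|C)=p^{f(C)}f(x|C)$. Thus $g$ is non-decreasing and submodular, and $g\le f$. Bernoulli's inequality gives $p^{f(X)}\le\gamma/(\gamma+f(X))$, so

$$g(X)\ge\frac{(1+\gamma)f(X)}{\gamma+f(X)}.$$

Since $f\le n$ on feasible sets, this proves (3).

The redundancy $r(x;y|C)$ is zero if $C$ spans $x$ or $y$. Otherwise it equals $p^{f(C)}$ or $(1-p)p^{f(C)}$. Consider $C\subseteq C'$. If their ranks agree, so do the two redundancies. If $f(C')>f(C)$ and $r(x;y|C')>0$, then $C$ spans neither action, and

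$$r(x;y|C')\le p^{f(C)+1}=\gamma(1-p)p^{f(C)}\le\gamma\,r(x;y|C).$$

This proves (1) and hence (2). ■

*Corollary 4.1 (Optimal tradeoff):* Over matroid rank objectives with $n$ agents, the best worst-case distortion is $\Theta(n/\gamma)$ for $1\le\gamma\le n$. The same holds over noiseless linear measurements of a uniform vector over a finite field. For general $n$, the lower bound follows by applying Corollary 3.1 to a power of two in $(n/2,n]$ and adding idle agents.

## VI. Gaussian Sensors

Let the hidden state be a standard Gaussian vector $\zeta$. Action $x$ observes $a_x^\top\zeta$ plus independent standard Gaussian noise, so that

$$f(X)=\tfrac12\ln\det\Big(I+\sum_{x\in X}a_xa_x^\top\Big). \tag{12}$$

The objective has *signal-to-noise ratio at most $s$* if $\|a_x\|^2\le s$ for all $x$.

### A. The objective as its own surrogate

*Theorem 5 (Pairwise bound for Gaussian sensors):* An objective (12) with signal-to-noise ratio at most $s$ satisfies (2) with $\gamma=2+2\ln(1+s)$.

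*Proof:* Actions in $B\cap C$ contribute nothing to (2), so take $B$ and $C$ disjoint. Given the observations in $C$, those in $B$ have a covariance matrix that dominates $I$ and has diagonal entries at most $1+s$. Their correlation matrix $R$ therefore has eigenvalues $\lambda_i\ge1/(1+s)$. Since $\operatorname{tr}R=|B|$, the left side of (2) is

$$-\tfrac12\ln\det R=\tfrac12\sum_i(\lambda_i-1-\ln\lambda_i)=\tfrac12\sum_i(\lambda_i-1)^2\int_0^1\frac{u\,du}{1+u(\lambda_i-1)}.$$

Each integral is at most

$$\int_0^1\frac{du}{1-us/(1+s)}=\frac{1+s}{s}\ln(1+s)\le1+\ln(1+s).$$

Finally, $\sum_i(\lambda_i-1)^2=2\sum_{\{x,y\}\subseteq B}R_{xy}^2$, and $R_{xy}^2\le-\ln(1-R_{xy}^2)=2r(x;y|C)$. ■

### B. A lower bound from nested measurements

We now show that no surrogate of constant distortion improves on Theorem 5 by more than a constant factor in the worst case.

Let $n\ge8$, $\zeta\in\mathbb R^n$, and $s=2^{23n}$. Each of $n$ agents may use any vector $a\in(\frac1n\mathbb Z)^n$ with $\|a\|^2\le s$. An action is a pair consisting of an agent and a vector.

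*Theorem 6 (Lower bound for Gaussian sensors):* Every $(\gamma,D)$-surrogate for this objective satisfies

$$D\ge\frac{n}{3000\,\gamma\ln(2+2n/\gamma)}. \tag{13}$$

*Proof:* We construct a chain of actions with value $\Omega(n^2)$. Given the past, its next two actions will look like two actions from a plan of value $O(n)$.

*1) The chain:* For $v\in\mathbb R^n$ with $\|v\|^2\le2^n$, let $Q(v)$ be $2^{11n}v$ with each coordinate rounded toward zero to a multiple of $1/n$. For other $v$, let $Q(v)=0$. Then $Q(v)$ is always an available vector, and the rounding error has squared norm at most $1/n$.

Draw independent vectors $\xi_t\sim\mathcal N(0,I)$, uniform angles $\phi_t$, and uniform agents $i_t$. Starting from $c_0=0$ and $\epsilon_0=1$, set

$$v_{t+1}=c_t+\epsilon_t\xi_{t+1},\qquad c_{t+1}=c_t+\epsilon_t\cos(\phi_{t+1})\,\xi_{t+1},\qquad\epsilon_{t+1}=\epsilon_t\sin\phi_{t+1}.$$

Let $y_t=(i_t,Q(v_t))$, and let $\mathcal F_t$ denote all draws up to time $t$. Substitution gives

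$$v_{t+2}=c_t+\epsilon_t\big(\cos(\phi_{t+1})\,\xi_{t+1}+\sin(\phi_{t+1})\,\xi_{t+2}\big). \tag{14}$$

Given $\mathcal F_t$, both $v_{t+1}$ and $v_{t+2}$ are $\mathcal N(c_t,\epsilon_t^2I)$. Hence every $v_t$ is marginally $\mathcal N(0,I)$. Moreover, (9) holds with $\mu_t=\mathbb E[g(y_{t+1}|Y_{1:t})]$.

*2) The chain has high value:* Let $Z$ contain the first action of each agent that occurs among $y_1,\dots,y_n$. This set is feasible. Fix $t\le n$ and choose a unit vector $w$ orthogonal to $Q(v_1),\dots,Q(v_{t-1})$, as a function of those vectors. Each of the following events has probability at most $1/10$.

- $\|v_t\|^2>2^n$. This follows from Markov's inequality.
- $|\epsilon_{t-1}|<2^{-10n}$. This follows from Markov's inequality and $\mathbb E[-\log_2|\sin\phi_1|]=1$.
- $|w^\top v_t|<|\epsilon_{t-1}|/10$. Given $\mathcal F_{t-1}$, the density of $w^\top v_t$ is at most $1/(\sqrt{2\pi}\,|\epsilon_{t-1}|)$.

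Outside these events, $|w^\top Q(v_t)|\ge2^n/10-1\ge2^{n/2}$. Independently, agent $i_t$ is new with probability at least $1/e$.

Let $\Lambda$ be the matrix in (12) for the earlier members of $Z$. Since $\Lambda w=w$, a new action with vector $a$ gains

$$\tfrac12\ln(1+a^\top\Lambda^{-1}a)\ge\tfrac12\ln\big(1+(w^\top a)^2\big).$$

Thus $\mathbb E[f(Z)]\ge n\cdot\frac{0.7}{e}\cdot\frac n2\ln2\ge n^2/12$, and

$$\sum_{t=0}^{n-1}\mu_t=\mathbb E[g(Y_{1:n})]\ge\frac{n^2}{12D}. \tag{15}$$

*3) Plans of low value:* Fix $t$. Draw fresh independent vectors $\xi,\xi'\sim\mathcal N(0,I)$, uniform angles $\theta_1,\dots,\theta_n$, and a uniform permutation $\pi$ of the agents. Define

$$z_i=c_t+\epsilon_t(\cos(\theta_i)\,\xi+\sin(\theta_i)\,\xi'),\qquad x_i=(\pi(i),Q(z_i)).$$

These points lie on a random ellipse of the kind used in elliptical slice sampling [18].

Each $Q(z_i)$ is within squared distance $1/n$ of $W=\operatorname{span}(c_t,\xi,\xi')$. Apply Hadamard's inequality to (12) in an orthonormal basis extending a basis of $W$. Each of the at most three directions in $W$ contributes at most $\frac12\ln(1+ns)$. The remaining directions together contribute at most $\frac12$. Since $X_{1:n}$ is feasible,

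$$g(X_{1:n})\le\tfrac32\ln(1+ns)+\tfrac12\le b,\qquad\text{where } b=26n.$$

For $i\ne j$, the angle $\theta_i-\theta_j$ is uniform. By (14) and rotational invariance, $(z_i,z_j)$ and $(v_{t+1},v_{t+2})$ have the same distribution given $\mathcal F_t$. Each $\pi(i)$ is uniform, and each value of $(\pi(i),\pi(j))$ has probability at most $2/n^2$. Lemma 1 with $B=X_{1:u}$, $B'=\emptyset$, and $C=Y_{1:t}$ therefore gives

$$b\ge u\mu_t-\gamma u(u-1)(\mu_t-\mu_{t+1})\qquad\text{for }1\le u\le n. \tag{16}$$

*4) Decay of the gains:* Taking $u=1$ shows that $\mu_t\le b$. If $\mu_t\ge2b/n$, take $u=\lceil2b/\mu_t\rceil$, which is at most $\min\{n,3b/\mu_t\}$. Then (16) gives

$$\mu_t-\mu_{t+1}\ge\frac{\mu_t^2}{9\gamma b}.$$

Thus $1/\mu_t$ grows by at least $1/(9\gamma b)$ per step until $\mu_t$ falls below $2b/n$. It follows that

$$\mu_t\le\max\left\{\frac{2b}n,\ \frac{9\gamma b}{9\gamma+t}\right\}.$$

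Summing over $t$,

$$\sum_{t=0}^{n-1}\mu_t\le3b+9\gamma b\ln\Big(1+\frac n{9\gamma}\Big)\le9\gamma b\ln\Big(2+\frac{2n}\gamma\Big).$$

Together with (15) and $12\cdot9\cdot26<3000$, this proves (13). ■

*Corollary 6.1 (Dependence on signal-to-noise ratio):* Let $s$ be large, and consider Gaussian objectives with signal-to-noise ratio at most $s$ and $n\ge\log_2s$ agents. For each fixed $D\ge1$, the least $\gamma$ for which they all have $(\gamma,D)$-surrogates is $\Theta(\log s)$. With $\gamma=1$, some require $D=\Omega(\log s/\log\log s)$.

The upper bound is Theorem 5. The lower bounds follow by applying Theorem 6 to $\lfloor(\log_2s)/23\rfloor$ agents and leaving the others idle.

## VII. Objectives with Few Actions

For general submodular objectives, the exponent $1/4$ in Corollary 3.1 can be increased. The construction below is a version of the Balcan–Harvey matroid [10]. We choose its low-rank sets to cover pairs evenly, so that Theorem 2 replaces the counting argument of [8].

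*Theorem 7 (Lower bound in the number of actions):* For infinitely many $N$, there is a matroid rank objective on $N$ actions whose $(\gamma,D)$-surrogates all satisfy $\gamma D=\Omega((N/\log N)^{1/3})$.

*Proof:* For a large integer $\tau$, let $\beta=\lceil6\log_2\tau\rceil$. Take $n=\beta\tau$ agents with $m=12\tau^2$ actions each, so that $N=12\beta\tau^3$. Draw $M=\tau^5$ independent plans $B_1,\dots,B_M$, in each of which every agent selects an action independently and uniformly. Write $U(J)=\bigcup_{j\in J}B_j$.

*1) Properties of the plans:* By Chernoff bounds, with probability $1-o(1)$, every action lies in at least $M/(2m)$ plans and every pair of distinct actions lies in at most $2M/m^2$ plans. Indeed, the nonzero means are at least $\tau/144$, and the number of events is polynomial in $\tau$.

With probability $1-o(1)$, we also have

$$|U(J)|\ge(n-\beta)|J|\qquad\text{whenever }|J|\le2\tau. \tag{17}$$

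To see this, fix $J$ of size $j$ and reveal its $jn$ choices in turn. Each repeats an earlier choice with conditional probability at most $j/m$. The probability of at least $\beta j$ repeats is at most

$$\binom{jn}{\beta j}\Big(\frac jm\Big)^{\beta j}\le\Big(\frac{e\tau j}{m}\Big)^{\beta j}\le2^{-\beta j}.$$

A union bound gives failure probability at most $\sum_{j\ge1}(M2^{-\beta})^j=o(1)$.

Fix plans with all these properties. A uniformly chosen $B_j$, listed in random order, then satisfies (7).

*2) The objective:* Define

$$\delta(J,S)=|S\cup U(J)|-(n-2\beta)|J|,\qquad f(S)=\min\Big\{n,\ \min_{|J|\le\tau}\delta(J,S)\Big\}.$$

By (17),

$$\delta(J,S)\ge|S\setminus U(J)|+\beta|J|\qquad\text{for }|J|\le2\tau. \tag{18}$$

Hence $f(\emptyset)=0$. Since $n=\beta\tau$, we also have $f(S)\le\delta(J,S)$ for every $|J|\le2\tau$. All single-element gains of $f$ are zero or one.

For submodularity, consider $S$ and $S'$. If either has value $n$, then $f(S)+f(S')\ge f(S\cup S')+f(S\cap S')$ by monotonicity. Otherwise, let $J$ and $J'$ attain their values. Then

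$$f(S)+f(S')\ge\delta(J\cup J',S\cup S')+\delta(J\cap J',S\cap S')\ge f(S\cup S')+f(S\cap S').$$

Thus $f$ is a matroid rank function. Taking $J=\{j\}$ shows that $f(B_j)\le2\beta$.

*3) Independent samples have high value:* Let $y_1,\dots,y_n$ be independent and uniform, and let $Z$ contain the first action of each agent that occurs. Then $\mathbb E|Z|\ge(1-1/e)n$.

There are at most $(M+1)^\tau\le2^n$ sets $J$ with $|J|\le\tau$. Each corresponding $U(J)$ contains at most a fraction $\tau/m$ of the actions. The probability that some such $U(J)$ receives at least $n/4$ samples is at most $4^n(12\tau)^{-n/4}=o(1)$. Outside this event, (18) gives $f(Z)\ge|Z|-n/4$. Hence $\mathbb E[f(Z)]\ge n/4$ for large $\tau$.

Theorem 2 now gives $n/(4D)\le132\gamma\cdot2\beta$. Therefore $\gamma D\ge\tau/1056$, and $\tau=\Theta((N/\log N)^{1/3})$. ■

## VIII. Results and Discussion

Table I collects the worst-case bounds. Every lower bound applies, with $\gamma=1$, to all surrogates that satisfy supermodularity of conditioning. These include the probabilistic coverage objectives of [2].

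TABLE I: Worst-case bounds for $(\gamma,D)$-surrogates

| Objective | Lower bound | Upper bound |
|---|---|---|
| Finite-field sensors, $n$ agents | $\gamma D=\Omega(n)$ | $D\le(n+\gamma)/(1+\gamma)$ |
| Gaussian, $n$ agents, $\gamma=1$ | $D=\Omega(n/\log n)$ | $D\le n$ |
| Gaussian, ratio $s$, fixed $D$ | $\gamma=\Omega(\log s)$ | $\gamma\le2+2\ln(1+s)$ |
| Mutual information, $N$ actions | $\gamma D=\Omega(N^{1/4})$ | $D=O(\sqrt N\log N)$, $\gamma=1$ [8] |
| Matroid rank, $N$ actions | $\gamma D=\Omega((N/\log N)^{1/3})$ | $D=O(\sqrt N\log N)$, $\gamma=1$ [8] |

The first three lower bounds use action sets of size $2^{\mathrm{poly}(n)}$, and the second also uses signal-to-noise ratio $2^{\Theta(n)}$. Polynomial action sets already give $\gamma D=\Omega(n^{1-\varepsilon})$ for each fixed $\varepsilon>0$, by Corollary 3.1. We do not prove matching upper bounds in $N$.

Theorem 5 establishes (2), which is weaker than (1). Its use in (4) therefore requires redundancies conditioned on earlier decisions. It does not show that Gaussian objectives with bounded $s$ have constant-distortion surrogates with exact supermodularity of conditioning, and we leave that question unresolved.

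Finally, the lower bounds concern guarantees obtained by approximating the objective as in (3). They do not say that every parallel planner performs poorly on these instances.

## IX. Conclusion

The guarantees of [2] cannot be extended to all mutual information objectives by passing to a nearby objective with supermodularity of conditioning. Such a surrogate can lose a factor proportional to the number of agents. Relaxing the pairwise bound by a factor $\gamma\le n$ recovers only a factor of order $\gamma$. For Gaussian sensors, the relaxation needed at constant distortion is logarithmic in the signal-to-noise ratio, and the objective itself attains it. Extensions by approximation must therefore rely on further structure, such as limited sensor precision or spatially local observations.
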